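\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\D}{\boldsymbol{\Delta}}

\title{A direct proof of the Gittins index recursion \\
for sequential multistage jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequential multistage job passes through a fixed list of stages with
independent service times. Aalto showed that the Gittins index of a two-stage
job with monotone hazard rates obeys a simple recursion, and Aalto and Scully
later established a recursion for general sequential jobs. We prove Aalto's
formula, for any finite number of stages and any positive service times with
finite means, straight from the definition of the index as a best ratio of
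completion probability to expected service. The proof divides both terms of
this ratio by the probability of reaching the last stage. It uses no dynamic
programming, no discounting, and no single-job profit function. In discrete
time, the same division gives the Whittle index for discounted costs without
any assumption on the hazard rates, and Aalto's four monotone cases follow.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that jobs of several classes arrive at a single server in independent
Poisson streams. Service may be preempted, each job incurs holding costs at a
class-dependent rate until it is completed, and the scheduler knows the service
time distributions but not the remaining service times. If the queue is stable,
the mean holding cost is minimized by always serving a job with the highest
{\em Gittins index} \cite{Git89,Git11,Scu21}. The same index solves the closed
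version of the problem, in which no new jobs arrive. For an ordinary job with
cost rate $h > 0$, service time $S$, and attained service $a$, the index equals
\begin{equation}
h \sup_{\Delta > 0}
\frac{P\{S - a \le \Delta \mid S > a\}}{E[\min\{S - a, \Delta\} \mid S > a]}.
\label{eq:ordinary}
\end{equation}

\subsection{Multistage jobs}

In the model of Scully, Harchol-Balter, and Scheller-Wolf \cite{Scu18}, a job
consists of stages, and the scheduler observes the current stage $j$ together
with the service $a$ attained in it. The job is {\em sequential} if its stages
come in a fixed order. Its index $G(j,a)$ is again a supremum of ratios, but
now there is one variable for each remaining stage.

Let a sequential job have two stages with independent service times $S_1$ and
$S_2$, and let $G_j(a)$ be the index (\ref{eq:ordinary}) of stage $j$ taken
alone. The main theorem of Aalto \cite[Theorem~6]{Aal21} states that, if both
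hazard rates are monotone, then
\begin{equation}
G(2,a) = G_2(a), \qquad
G(1,a) = h \sup_{\Delta > 0}
\frac{P\{S_2 \le \Delta\}}{h/G_1(a) + E[\min\{S_2,\Delta\}]}.
\label{eq:two-stage}
\end{equation}
Aalto also conjectured the extensions to arbitrary distributions and to more
than two stages \cite[Conjectures~1 and~2]{Aal21}.

\subsection{Our contribution and the structure of the paper}

Our contribution is a short proof. Give each stage a service budget, and let
$q_j$ be the probability that stage $j$ is completed within its budget and
$m_j$ the mean service spent on it, once it is started. The ratio to be
maximized is
\[
\frac{q_1 q_2}{m_1 + q_1 m_2} = \frac{q_2}{m_1/q_1 + m_2}.
\]
On the right, the first budget appears only in $m_1/q_1$, whose infimum is
$h/G_1(a)$ by definition. This is (\ref{eq:two-stage}).

Section~\ref{sec:model} fixes the definitions, and Section~\ref{sec:main}
carries out this argument for any finite number of independent stages with
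positive service times of finite mean. The resulting Theorem~\ref{thm:main}
contains Aalto's theorem and both conjectures, and its proof uses nothing
outside these two sections.

The rest of the paper shows that the shorter route loses none of the other
index formulas of \cite{Aal21}. Section~\ref{sec:whittle} treats the Whittle
index in discrete time with discounted costs, and Section~\ref{sec:special}
specializes to monotone hazard rates. Section~\ref{sec:conclusions} concludes.
Two supplementary proofs are placed in the appendices.

\subsection{Related work}

The proof in \cite{Aal21} is based on Whittle's relaxation \cite{Whi88}. It
solves a discounted Markov decision problem for each of the four combinations
of increasing and decreasing hazard rates, with further subcases, and then lets
the discount factor tend to one and the time slot shrink to zero. A recursion
for general sequential jobs was subsequently proved by Aalto and Scully
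\cite{Aal22}, so we claim no novelty for the statement of
Theorem~\ref{thm:main}.

The shortest earlier route that we know goes through the {\em single-job
profit} (SJP) function of \cite{Scu18}, which is $V(r) = \sup (r q - m)$ in the
notation above. With $h = 1$, it has four steps:
\begin{itemize}
\item[(a)]
$V$ is convex and nondecreasing, and is invertible where it is positive
\cite[Lemma~3.2]{Scu18};
\item[(b)]
the reciprocal of the index is $\inf\{r : V(r) > 0\}$
\cite[Proposition~3.6]{Scu18};
\item[(c)]
the SJP function of the two-stage job is $V_1 \circ V_2$
\cite[Theorem~4.2]{Scu18}, whence $1/G(1,a) = V_2^{-1}(1/G_1(a))$, a relation
displayed after that theorem;
\item[(d)]
solving $V_2(r) = u$ for $r$ turns this relation into (\ref{eq:two-stage}).
\end{itemize}
We keep only the two bookkeeping identities with which the proof of (c) begins.
They are Lemma~\ref{lem:split} below, and the credit for them belongs to
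\cite{Scu18}. The reward parameter $r$, the function $V$, and steps (a)--(d)
are all replaced by one division. As we recall it, \cite{Aal22} also argues
through SJP functions. Its full text was not available to us, however, so our
step-by-step comparison is with the route just described.

The single-stage indexes under monotone hazard rates are known \cite{Aal09}.
So is the equality of the Whittle and Gittins indexes for bandits that are
frozen when passive \cite{Whi88,Git11}. We include short proofs of what we
need. A discounted fixed-point relation in the spirit of (c) has recently been
used for series--parallel attack graphs with nonincreasing success
probabilities \cite{Tan26}.

\section{Sequential jobs in continuous time with undiscounted costs}
\label{sec:model}

A job has cost rate $h > 0$ and stages $1,\ldots,J$, served in this order.
Their service times $S_1,\ldots,S_J$ are independent and positive, with finite
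means. A {\em state} is a pair $(j,a)$ with $a \ge 0$ and $P\{S_j > a\} > 0$.
When the job starts in state $(j,a)$, all probabilities are conditional on
$S_j > a$.

A {\em stopping rule} for state $(j,a)$ is a vector
$\D = (\Delta_j,\ldots,\Delta_J)$ of budgets in $[0,\infty]$ with
$\Delta_j > 0$. The job is served until it is completed, or until some stage
$i$ has received $\Delta_i$ further units of service without ending. Let
$q(\D)$ be the probability that the job is completed, and let
$m(\D) \in (0,\infty)$ be the expected amount of service given. We use the
standard definition of the index \cite[Definition~3.4]{Scu18}.

\begin{definition}
\label{def:gittins}
The {\em Gittins index} of state $(j,a)$ is
\[
G(j,a) = h \sup_{\D} \frac{q(\D)}{m(\D)} \in (0,\infty].
\]
\end{definition}

We put $h/\infty = 0$. Since $rq - m > 0$ exactly when $q > 0$ and $r > m/q$,
this is the same index as the one given in SJP form in
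\cite[Section~1.1]{Aal21}. For a job consisting of stage $j$ alone, the two
quantities are
\[
q_j(a,\Delta) = P\{S_j - a \le \Delta \mid S_j > a\}, \qquad
m_j(a,\Delta) = E[\min\{S_j - a,\Delta\} \mid S_j > a],
\]
and the index is $G_j(a)$. The values at $\Delta = \infty$ are the limits of
those at finite $\Delta$, so this agrees with (\ref{eq:ordinary}).

A superscript ``$-$'' refers to the job with its last stage deleted. Thus,
for $j < J$, a stopping rule is a pair $\D = (\D^-,\Delta)$, where $\D^-$ is a
stopping rule for the shortened job and $\Delta$ is the budget of stage $J$.
If $J = 2$, then $G^-(1,a) = G_1(a)$.

\section{Gittins index for sequential multistage jobs}
\label{sec:main}

The main result needs one auxiliary observation, which is taken from the proof
of \cite[Theorem~4.2]{Scu18}.

\begin{lemma}
\label{lem:split}
Let $j < J$ and $\D = (\D^-,\Delta)$. Then
\[
q(\D) = q^-(\D^-) \, q_J(0,\Delta), \qquad
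m(\D) = m^-(\D^-) + q^-(\D^-) \, m_J(0,\Delta).
\]
\end{lemma}

\paragraph{Proof}
Stage $J$ is reached with probability $q^-(\D^-)$, and this event is
independent of $S_J$. Once reached, the stage is completed if $S_J \le \Delta$,
and it receives $\min\{S_J,\Delta\}$ units of service.
\hfill $\Box$

\begin{theorem}
\label{thm:main}
Consider a sequential job whose $J$ stages have independent positive service
times with finite means. Then $G(J,a) = G_J(a)$, and for every state $(j,a)$
with $j < J$,
\begin{equation}
G(j,a) = h \sup_{\Delta > 0}
\frac{P\{S_J \le \Delta\}}{h/G^-(j,a) + E[\min\{S_J,\Delta\}]}.
\label{eq:main}
\end{equation}
In particular, (\ref{eq:two-stage}) holds when $J = 2$.
\end{theorem}

\paragraph{Proof}
In state $(J,a)$ only stage $J$ remains, which gives the first claim. Let
$j < J$. Rules with $q^-(\D^-) = 0$ or $\Delta = 0$ never complete the job and
can be left out of the supremum. For the other rules, divide both expressions
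of Lemma~\ref{lem:split} by $q^-(\D^-)$:
\[
\frac{G(j,a)}{h}
= \sup_{\Delta > 0} \, \sup_{\D^-}
\frac{q_J(0,\Delta)}{\dfrac{m^-(\D^-)}{q^-(\D^-)} + m_J(0,\Delta)}
= \sup_{\Delta > 0}
\frac{q_J(0,\Delta)}{\dfrac{h}{G^-(j,a)} + m_J(0,\Delta)}.
\]
The last step holds because $m_J(0,\Delta) > 0$ and, by
Definition~\ref{def:gittins}, the infimum of $m^-(\D^-)/q^-(\D^-)$ is
$h/G^-(j,a)$.
\hfill $\Box$
\vskip 6pt

No supremum has to be attained, and $G^-(j,a) = \infty$ is allowed. The formula
in \cite{Aal21} also admits $\Delta = 0$, which adds only the value $0$
whenever the quotient is defined.

The quotient $m/q$ has a familiar meaning: it is the mean time needed to obtain
one completion by trying fresh copies of the job, as in the theory of restarts
\cite{Lub93}. In these terms, one arrival at the last stage costs
$h/G^-(j,a)$ at best, and nothing else about the earlier stages matters.

The Gittins index is sometimes defined with arbitrary stopping times, so that
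a budget may depend on how long the earlier stages took. This makes no
difference.

\begin{corollary}
\label{cor:adaptive}
Under the assumptions of Theorem~\ref{thm:main}, $G(j,a)$ is unchanged if each
budget may be a measurable function of the service times of the preceding
stages and of a random variable independent of the job.
\end{corollary}

\paragraph{Proof}
See Appendix~\ref{app:adaptive}.
\hfill $\Box$

\section{Whittle index in discrete time with discounted costs}
\label{sec:whittle}

In this section the independent service times take values in $\{1,2,\ldots\}$,
attained services are integers, and budgets are integers or $\infty$. Fix a
discount factor $\beta \in (0,1)$. Finite means are needed only when
$\beta \to 1$.

The relaxed problem of \cite[Section~3]{Aal21} concerns one job. In each slot
we either serve it at price $\nu \in \mathbb{R}$, or idle and leave its state
unchanged. A further cost $h$ is paid in each slot until the job has reached
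the absorbing completed state $*$, where both actions remain available. The
expected discounted cost is to be minimized. A number $W_\beta(x)$ is the
{\em Whittle index} of state $x \ne *$ if serving is optimal in $x$ exactly
when $\nu \le W_\beta(x)$, and idling is optimal exactly when
$\nu \ge W_\beta(x)$.

If a stopping rule $\D$ serves the job for $T$ slots, put
\[
q^\beta(\D) = E\big[\beta^T 1_{\{\text{job completed}\}}\big], \qquad
m^\beta(\D) = E\Big[\sum_{t=0}^{T-1} \beta^t\Big].
\]
Define $G^\beta(j,n) = h \sup_{\D} q^\beta(\D)/m^\beta(\D)$. For stage $j$ taken
alone we write $q_j^\beta(n,\Delta)$, $m_j^\beta(n,\Delta)$, and $G_j^\beta(n)$.
The next lemma is the classical identification of the two indexes.

\begin{lemma}
\label{lem:whittle}
Every state $(j,n)$ has a Whittle index, namely
$W_\beta(j,n) = G^\beta(j,n)/(1-\beta)$.
\end{lemma}

\paragraph{Proof}
See Appendix~\ref{app:whittle}.
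\hfill $\Box$

\begin{theorem}
\label{thm:whittle}
Consider a sequential job whose $J$ stages have independent service times in
$\{1,2,\ldots\}$, and let $\beta \in (0,1)$.
\begin{itemize}
\item[(i)]
We have $(1-\beta) W_\beta(J,n) = G_J^\beta(n)$, and for $j < J$,
\[
(1-\beta) W_\beta(j,n) = h \sup_{\Delta \ge 1}
\frac{q_J^\beta(0,\Delta)}{h/G^{\beta,-}(j,n) + m_J^\beta(0,\Delta)}.
\]
\item[(ii)]
If the service times have finite means, then
$(1-\beta) W_\beta(j,n) \to G(j,n)$ as $\beta \to 1$.
\end{itemize}
\end{theorem}

\paragraph{Proof}
{\em (i)}
If stage $J$ is reached after $T^-$ slots, its contributions to $q^\beta$ and
$m^\beta$ are multiplied by $\beta^{T^-}$. The random variable
$\beta^{T^-} 1_{\{\text{stage $J$ reached}\}}$ is independent of $S_J$ and has
mean $q^{\beta,-}(\D^-)$. Hence Lemma~\ref{lem:split} holds for $q^\beta$ and
$m^\beta$, and the proof of Theorem~\ref{thm:main} applies unchanged. Now use
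Lemma~\ref{lem:whittle}.

\vskip 3pt
{\em (ii)}
Let $R$ be the total remaining service time. Since $T \le R$, every rule
satisfies
\[
0 \le q - q^\beta \le E[1 - \beta^R], \qquad
0 \le m - m^\beta \le E\Big[\sum_{t=0}^{R-1} (1 - \beta^t)\Big].
\]
Both bounds tend to $0$ by dominated convergence. As $q \le 1 \le m^\beta$,
the ratios $q^\beta/m^\beta$ converge to $q/m$ uniformly in the rule, so their
suprema converge. Finally, integer budgets suffice in
Definition~\ref{def:gittins}: if $q > 0$, rounding the budgets down preserves
$q$ and does not increase $m$.
\hfill $\Box$

\section{Special cases}
\label{sec:special}

Monotone hazard rates serve only to locate the suprema. We start in discrete
time, with $\beta \in (0,1]$. For $\beta = 1$ we assume finite means, so that
$G^\beta$ is the index $G$. Let $\mu_j(n) = P\{S_j = n+1 \mid S_j > n\}$, with
$\mu_j(n) = 1$ beyond the support. Stage $j$ is {\em IHR} if $\mu_j$ is
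nondecreasing and {\em DHR} if it is nonincreasing. With
$\bar p_j(i|n) = P\{S_j > n+i \mid S_j > n\}$, we have
\begin{equation}
q_j^\beta(n,\Delta) = \sum_{i < \Delta} \beta^{i+1} \bar p_j(i|n) \mu_j(n+i),
\qquad
m_j^\beta(n,\Delta) = \sum_{i < \Delta} \beta^i \bar p_j(i|n).
\label{eq:sums}
\end{equation}

\begin{lemma}
\label{lem:monotone}
Fix a state $(j,n)$ and $c \ge 0$. For $\Delta \ge 1$, let
$f(\Delta) = q_j^\beta(n,\Delta)/(c + m_j^\beta(n,\Delta))$.
\begin{itemize}
\item[(i)]
If stage $j$ is IHR, then $f$ is maximal at $\Delta = \infty$.
\item[(ii)]
If stage $j$ is DHR, then $f$ is maximal at the least $\Delta$ with
$f(\Delta) > \beta \mu_j(n+\Delta)$, or at $\infty$ if there is none. For
$c = 0$, the maximum is $\beta \mu_j(n)$.
\end{itemize}
\end{lemma}

\paragraph{Proof}
By (\ref{eq:sums}), $f(\Delta+1)$ is a weighted average of $f(\Delta)$ and
$\beta \mu_j(n+\Delta)$. Hence $f(\Delta+1) \ge f(\Delta)$ whenever
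$f(\Delta) \le \beta \mu_j(n+\Delta)$. In the IHR case this condition always
holds, again by (\ref{eq:sums}), which proves (i). In the DHR case,
$f(\Delta) \ge \beta \mu_j(n+\Delta)$ implies
\[
f(\Delta) \ge f(\Delta+1) \ge \beta \mu_j(n+\Delta) \ge \beta \mu_j(n+\Delta+1),
\]
so that $f$ is nonincreasing from $\Delta$ onwards. For $c = 0$, this applies
already at $\Delta = 1$, where $f(1) = \beta \mu_j(n)$.
\hfill $\Box$

\begin{corollary}
\label{cor:monotone}
Consider a sequential two-stage job in discrete time, each stage of which is
IHR or DHR. Put $\gamma_j(n) = \beta \mu_j(n)$ for a DHR stage and
$\gamma_j(n) = q_j^\beta(n,\infty)/m_j^\beta(n,\infty)$ for an IHR stage, and let
\[
f_n(\Delta) = \frac{q_2^\beta(0,\Delta)}{1/\gamma_1(n) + m_2^\beta(0,\Delta)}.
\]
Then $G^\beta(2,n) = h \gamma_2(n)$ and $G^\beta(1,n) = h f_n(\Delta_n^*)$. Here
$\Delta_n^* = \infty$ if stage $2$ is IHR. If it is DHR, $\Delta_n^*$ is the
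least $\Delta \ge 1$ with $f_n(\Delta) > \beta \mu_2(\Delta)$, or $\infty$ if
there is none.
\end{corollary}

\paragraph{Proof}
Lemma~\ref{lem:monotone} with $c = 0$ gives $G_j^\beta(n) = h \gamma_j(n)$.
Insert this in Theorem~\ref{thm:whittle}(i), or in Theorem~\ref{thm:main} if
$\beta = 1$, and apply Lemma~\ref{lem:monotone} to state $(2,0)$ with
$c = 1/\gamma_1(n)$.
\hfill $\Box$
\vskip 6pt

For $\beta < 1$, dividing by $1-\beta$ gives Theorems~1--4 of \cite{Aal21}. In
the notation used there, $\psi(n,k) = h f_n(k+1)/(1-\beta)$ and
$\phi(n) = \Delta_n^* - 1$. The expressions for IHR stages are matched by the
identity $q_j^\beta(n,\infty) = 1 - (1-\beta) m_j^\beta(n,\infty)$. The case
$\beta = 1$, together with Theorem~\ref{thm:whittle}(ii), gives
\cite[Theorem~5]{Aal21}.

In continuous time, let $S_j$ have a density and a right-continuous hazard
rate $\mu_j$. Then $q_j(a,\Delta)/m_j(a,\Delta)$ is a weighted average of
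$\mu_j$ over $[a,a+\Delta)$. For a DHR stage, its supremum is therefore
$\mu_j(a)$. For an IHR stage and $c \ge 0$, the ratio
$q_j(a,\Delta)/(c + m_j(a,\Delta))$ is at most $\mu_j(a+\Delta)$, while further
service increases the numerator by at least $\mu_j(a+\Delta)$ per unit added to
the denominator. The ratio is thus maximal at $\Delta = \infty$, and in
particular $G_j(a) = h/E[S_j - a \mid S_j > a]$. Substitution in
(\ref{eq:two-stage}) gives the four formulas of \cite[Corollary~1]{Aal21}.

\section{Conclusions}
\label{sec:conclusions}

For a sequential job with independent stages, the budgets of all stages but the
last enter the Gittins ratio through a single number, the expected service per
arrival at the last stage. Minimizing this number first proves the recursion.
The argument does not look at hazard rates, and it works equally well with
discounting. It does use the fact that the last stage is fixed and independent
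of the earlier ones, and we make no claim for jobs without this property.

\appendix

\section{Proof of Corollary~\ref{cor:adaptive}}
\label{app:adaptive}

\paragraph{Proof}
Deterministic budgets are a special case, so it suffices to show that every
rule of the wider class satisfies $m \ge (h/G(j,a)) \, q$. We use induction on
the number of remaining stages. Let $D$ be the random budget of stage $J$.

If $j = J$, then $D$ is independent of $S_J$, and the claim follows by averaging
$m_J(a,\Delta) \ge (h/G_J(a)) \, q_J(a,\Delta)$ over the law of $D$.

Let $j < J$, and let $A$ be the event that stage $J$ is reached. By the
induction hypothesis, the expected service given to the earlier stages is at
least $P\{A\} \, h/G^-(j,a)$. The pair $(1_A,D)$ is independent of $S_J$, so
\[
m \ge E\Big[ 1_A \Big( \frac{h}{G^-(j,a)} + m_J(0,D) \Big) \Big]
\ge \frac{h}{G(j,a)} \, E[1_A \, q_J(0,D)]
= \frac{h}{G(j,a)} \, q,
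\]
where the second inequality holds pointwise by (\ref{eq:main}).
\hfill $\Box$

\section{Proof of Lemma~\ref{lem:whittle}}
\label{app:whittle}

\paragraph{Proof}
We use one textbook fact \cite[Theorems~6.1 and~6.3]{Ros70}. In a discounted
problem with countably many states, finitely many actions, and bounded costs,
the minimal cost $v$ satisfies the optimality equation, and a stationary policy
that chooses minimizing actions in this equation is optimal.

Fix $x = (j,n)$. Let $H = h/(1-\beta)$ be the cost of never serving, and let
$Q$ be the minimal cost if the job must be served in the first slot. The
optimality equation reads
\[
v(x) = \min\{h + \beta v(x), \, Q\},
\]
which gives $v(x) = \min\{H,Q\}$. Thus serving is optimal in $x$ exactly when
$Q \le H$, and idling is optimal exactly when $Q \ge H$. It remains to show
that $H - Q$ has the same sign (positive, zero, or negative) as
$G^\beta(x)/(1-\beta) - \nu$.

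If $\nu < 0$, both are positive, because serving in every slot costs at most
$H + \nu/(1-\beta) < H$.

If $\nu \ge 0$, it is optimal to idle in state $*$. The cost $Q$ is attained by
serving once and then following an optimal stationary policy. Such a policy
idles forever once it idles, and the state in which this first happens in each
stage determines a budget for that stage. Hence $Q$ is the least cost of a
stopping rule. A rule $\D$ costs $H(1 - q^\beta(\D)) + \nu \, m^\beta(\D)$, so
\[
H - Q = \sup_{\D} \; m^\beta(\D)
\Big( H \, \frac{q^\beta(\D)}{m^\beta(\D)} - \nu \Big).
\]
Since $1 \le m^\beta(\D) \le 1/(1-\beta)$, removing the factor $m^\beta(\D)$ does
not change the sign of the supremum. What remains is
$G^\beta(x)/(1-\beta) - \nu$.
\hfill $\Box$

\end{document}
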